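\documentclass[12pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,setspace}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gb}{\bar b}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\onehalfspacing

\title{Optimal Bundling from Stand-Alone Demand:\\ A Max-Min Characterization with Non-Additive Values and Multi-Dimensional Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A monopolist sells any number of products to consumers with non-additive values and multi-dimensional types. She has information about each bundle only in isolation, and she maximizes worst-case profit over all mechanisms, lotteries included. I solve her problem under two kinds of information. If she knows a lower bound on each bundle's demand curve and an upper bound on its value, it is optimal to post prices for a ladder of bundles, and the ladder is computed from single-product monopoly problems. If she knows each bundle's mean value (highest for the grand bundle) and a bound on its variance, it is optimal to sell a ladder of lotteries in which each upgrade removes the lowest-mean prizes. In both cases some worst-case market has one-dimensional types, and the solution yields a necessary and sufficient condition for pure bundling.
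\end{abstract}

\section{Introduction}

This paper asks what a monopolist should sell when all she knows is how each bundle would do on its own. \citet{ghili} showed that such information can be decisive even when values are non-additive. If types are one-dimensional and profits are single-peaked, a comparison of stand-alone sales volumes tells whether pure bundling is optimal. He left two questions open: what happens with multi-dimensional types, and what should be sold when pure bundling fails. With multi-dimensional types, stand-alone demand no longer identifies the market, because it does not reveal which consumers would trade down from one bundle to another. I therefore evaluate a mechanism by the profit it guarantees across all markets consistent with the stand-alone information. Under this max-min criterion I answer both questions, for any number of products and with no regularity condition on demand.

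The first result concerns a firm that knows, for each bundle, a lower bound on its demand curve and a \emph{choke price} $h(b)$ that no consumer's value exceeds. Let $\pi(b,c)$ be the monopoly profit on the lower demand curve of bundle $b$ at marginal cost $c$. Theorem \ref{thm:main} shows that the best guarantee over all mechanisms is
\[
\max\ \big\{\pi(b_1,0)+\pi(b_2,h(b_1))+\dots+\pi(b_K,h(b_{K-1}))\big\},
\]
where the maximum is over sequences of bundles with increasing choke prices. Posted prices attain it. \textit{Each tier is priced as a stand-alone product whose marginal cost is the choke price of the tier below.} Under a single-crossing condition, pure bundling is then optimal if and only if the grand bundle weakly outsells every bundle $b$ on average over marginal costs between $0$ and $h(b)$. The proof builds a worst-case market with one-dimensional types, monotone preferences and concave profits. Weak forms of Ghili's two assumptions thus appear as conclusions.

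The second result dispenses with choke prices. The firm knows the mean value of each bundle, which is highest for the grand bundle, and a bound on its variance. Theorem \ref{thm:mv} shows that an optimal menu starts from a lottery over bundles and sells upgrades that remove its lowest-mean prizes in turn, until only the grand bundle is left. Probabilities and prices are explicit given the solution of a finite-dimensional program, and the test for pure bundling is explicit as well.

Section \ref{sec:lit} discusses earlier work. Section \ref{sec:model} states the model and the results, and Sections \ref{sec:proof1} and \ref{sec:proof2} prove them. Section \ref{sec:disc} discusses the assumptions and shows that Ghili's best-seller recursion for non-linear tariffs solves the bundling problem when the firm knows only means and choke prices. Section \ref{sec:conc} concludes.

\section{Related Literature}\label{sec:lit}

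The closest work studies bundling with non-additive values and a known one-dimensional type distribution. After \citet{ghili}, \citet{yang25} gave sales-volume conditions for nested menus, and \citet{feng} constructed optimal menus under single-crossing conditions on all pairs of bundles. \citet{yang26} identifies menus that are optimal for every distribution of comonotone types. \citet{py} derive such types from consumer learning with additive values. For a known multi-dimensional distribution, \citet{hh} give ratio-monotonicity conditions for pure bundling, and \citet{ddt} characterize optimal mechanisms by duality when values are additive. I do not solve the problem with a known distribution. In exchange for the max-min criterion, I obtain the entire optimal menu without restricting the type space.

Max-min bundling has mostly been studied with additive values. \citet{carroll} shows that separate sales are optimal when only the marginal distributions of item values are known. \citet{cz} show that bundling within categories is optimal when the firm knows item means and the dispersion of each category's value, where the categories partition the items. \citet{dr} show that pure bundling at a random price is robust to the consumer's information under an exchangeable prior. Here the firm has information on arbitrary overlapping bundles, and no formula links their values.

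A consumer with unrestricted bundle values is formally a unit-demand consumer whose items are the bundles. \citet{gl} posed the correlation-robust problem for such a consumer. \citet{bfglt} showed that, with exactly known marginals, optimal prices for $N$ items are NP-hard to approximate within a factor $N^{1/2-\epsilon}$. Theorem \ref{thm:main} shows that the picture changes when the marginals are treated as lower bounds subject to choke prices. The exact optimum, even among lotteries, is then a longest path. To my knowledge, neither this problem nor its mean-variance counterpart has been solved before.

Several ingredients are borrowed. The upper bounds use the marginal revenue argument of \citet{myerson} and \citet{br}. Truncated unit-elastic demand curves are the familiar worst cases for one product \citep{rs,carrasco,du}. In particular, the one-bundle cases of Theorem \ref{thm:mv} and Proposition \ref{prop:greedy} are due to \citet{carrasco}. Pairing a one-dimensional menu with a one-dimensional worst case follows the approach of \citet{bd} to informational robustness. What is new is the solution across many bundles: the two ladders, and the markets that certify them.

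\section{Main Results}\label{sec:model}

\subsection{Setup and Notations}

There are $n$ products. Let $\B$ be a collection of non-empty bundles that contains the grand bundle $\gb=\{1,\dots,n\}$. The leading case is the collection of all non-empty bundles. A \emph{type} is any vector $v=(v(b))_{b\in\B}\in\R^{\B}$, with $v(\emptyset)=0$. A \emph{market} is a probability distribution over types. Production costs are zero (see Section \ref{sec:assumptions}).

A \emph{lottery} is a vector $a\in\R_+^{\B}$ with $\sum_b a(b)\le1$. A \emph{mechanism} measurably assigns a lottery $a(v)$ and a payment $t(v)$ to each type, so that
\[
a(v)\cdot v-t(v)\ \ge\ \max\{0,\ a(v')\cdot v-t(v')\}\qquad\text{for all }v,v'.
\]
Thus each consumer takes at most one option from a menu, and ties may be broken in the firm's favor. Profit is $\E[t(v)]$, which is well defined because $t(v)\ge t(0)$.

The firm's information determines a set of \emph{admissible} markets. The \emph{guarantee} of a mechanism is the infimum of its profit over this set. Let $V$ be the supremum of all guarantees. A mechanism is \emph{optimal} if it guarantees $V$. A \emph{worst-case market} is an admissible market in which no mechanism earns more than $V$.

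\begin{definition}
Pure bundling is optimal if some optimal mechanism gives zero probability to every bundle other than $\gb$.
\end{definition}

In each case below, an admissible distribution of $v(\gb)$ extends to an admissible market by giving the other bundles suitable constant values. The best guarantee from pure bundling is therefore the value of the problem with $\B=\{\gb\}$.

\subsection{Assumptions and Characterization: Demand Curves}

A \emph{demand curve} is a non-increasing, left-continuous function from $[0,\infty)$ to $[0,1]$.

\begin{assumption}\label{as:demand}
\textbf{Demand bounds:} For each $b$, the firm knows a choke price $h(b)$, with $0<h(b)\le h(\gb)<\infty$, and a demand curve $D(b,\cdot)$ that vanishes above $h(b)$. A market is admissible if, for every $b$,
\[
v(b)\le h(b)\ \text{ almost surely},\qquad \Pr(v(b)\ge p)\ge D(b,p)\ \text{ for all }p\ge0 .
\]
\end{assumption}

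Set $h(\emptyset)=0$. For $c\in[0,h(b)]$, define the stand-alone profit
\[
\pi(b,c)=\max_{p\ge0}\ (p-c)D(b,p).
\]
Since $D(b,\cdot)$ is upper semi-continuous, some price $p^*(b,c)\in[c,h(b)]$ attains the maximum. Write $D^*(b,c)=D(b,p^*(b,c))$ for the optimal sales volume.

\begin{definition}
A ladder is a sequence of bundles $b_1,\dots,b_K$ with $h(b_1)<\dots<h(b_K)$. With $b_0=\emptyset$, its value is $\sum_{k=1}^K\pi(b_k,h(b_{k-1}))$.
\end{definition}

\begin{theorem}\label{thm:main}
Under Assumption \ref{as:demand}, $V$ is the largest value of a ladder. Moreover:
\begin{enumerate}
\item It is optimal to sell only the bundles of a highest-value ladder, at the posted prices
\[
p_k=p_{k-1}+p^*(b_k,h(b_{k-1}))-h(b_{k-1}),\qquad p_0=0.
\]
\item There is a worst-case market whose types $v(\cdot,q)$ are indexed by a uniform $q\in(0,1]$ and have the following property. For $b,b'\in\B\cup\{\emptyset\}$ with $h(b)\le h(b')$, the difference $v(b',q)-v(b,q)$ is non-negative and non-increasing in $q$, and $q\,[v(b',q)-v(b,q)]$ is concave.
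\end{enumerate}
\end{theorem}

The best ladder is a longest path in an acyclic graph whose nodes are the bundles. Finding it requires at most $|\B|^2$ single-product pricing problems.

\begin{corollary}\label{cor:pb}
Under Assumption \ref{as:demand}, pure bundling is optimal if and only if every ladder satisfies
\begin{equation}\label{eq:pbgeneral}
\sum_{k=1}^K\int_{h(b_{k-1})}^{h(b_k)}\big[D^*(b_k,c)-D^*(\gb,c)\big]\,dc\ \le\ 0 .
\end{equation}
Suppose in addition that, for each $b$, the difference $D^*(b,c)-D^*(\gb,c)$ is non-negative below some cost and non-positive above it. Then pure bundling is optimal if and only if
\begin{equation}\label{eq:pb}
\int_0^{h(b)}D^*(\gb,c)\,dc\ \ge\ \int_0^{h(b)}D^*(b,c)\,dc\qquad\text{for every }b .
\end{equation}
\end{corollary}

\subsection{Assumptions and Characterization: Means and Variances}

The next assumption replaces Assumption \ref{as:demand}. It allows unbounded values.

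\begin{assumption}\label{as:mv}
\textbf{Moments:} For each $b$, the firm knows $\mu(b)>0$ and $\sigma(b)>0$, with $\mu(b)<\mu(\gb)$ for $b\ne\gb$. A market is admissible if $\E[v(b)]=\mu(b)$ and $\Var(v(b))\le\sigma(b)^2$ for every $b$.
\end{assumption}

Write $s(b)=\mu(b)^2+\sigma(b)^2$. For $d\in(0,1]$, let
\[
T_d(q)=\min\{1,d/q\},\qquad \psi(d)=\int_0^1T_d(q)\,dq=d(1-\ln d),\qquad \zeta(d)=d-1-\ln d ,
\]
and set $T_0=0$ and $\psi(0)=0$. The function $T_d$ is an inverse demand curve whose smallest optimal sales volume is $d$. For $w>0$, let $d(w)\in(0,1)$ be the unique solution of $\zeta(d)=1/w$, and put $d(0)=0$. Finally, let $\kappa(w)=w\,\psi(d(w))$.

Assign each bundle a weight $\gamma_b\ge0$ and a number $x_b\ge0$, which plays the role of a choke price. Define
\begin{equation}\label{eq:G}
W(c)=\sum_b\gamma_b(x_b-c)^+,\qquad
G(\gamma,x)=\sum_b\gamma_b\Big(\mu(b)x_b-\frac{s(b)}2\Big)-\int_0^\infty\kappa(W(c))\,dc .
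\end{equation}

\begin{definition}\label{def:lottery}
The lottery ladder of $(\gamma,x)$ is the following menu. Let $c_1<\dots<c_K$ be the distinct positive values of $x_b$ among bundles with $\gamma_b>0$, and let $c_0=0$. (If there are no such values, nothing is offered.) Put $\Gamma_k=\sum_{b:\,x_b\ge c_k}\gamma_b$. Let $L_k$ be the lottery that awards each $b$ with $x_b\ge c_k$ with probability $\gamma_b/\Gamma_k$. With the conventions $L_0=0$ and $1/\Gamma_0=0$, set
\[
w_k=W(c_{k-1}),\qquad d_k=d(w_k),\qquad \delta_k=\frac1{\Gamma_k}-\frac1{\Gamma_{k-1}} .
\]
The menu has one option for each $r\in[1,1/d_K]$. With $r_k=\min\{r,1/d_k\}$, its lottery and price are
\begin{align*}
a(r)&=\sum_{k=1}^K\theta_k(r)\,(L_k-L_{k-1}),\qquad\text{where }\ \theta_k(r)=w_k\big[\ln r_k-d_k(r_k-1)\big],\\
t(r)&=\frac12\sum_{k=1}^K\delta_kw_k^2\big[(1-d_k)^2-(1-d_kr_k)^2\big].
\end{align*}
\end{definition}

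The lottery $L_{k+1}$ is $L_k$ conditioned on avoiding its lowest prizes. A consumer who chooses $r$ reaches tier $k$ or higher with probability $\theta_k(r)$.

\begin{theorem}\label{thm:mv}
Under Assumption \ref{as:mv}, $G$ attains its maximum and $V=\max G$. Moreover:
\begin{enumerate}
\item The lottery ladder of any maximizer is an optimal mechanism. Among bundles with $\gamma_b>0$, the rankings by $x_b$, by $\mu(b)$ and by $\sigma(b)/\mu(b)$ coincide. The top tier $L_K$ is the grand bundle for sure.
\item There is a worst-case market whose types are indexed by a uniform $q\in(0,1]$, with $0\le v(b,q)\le v(b',q)$ whenever $\mu(b)\le\mu(b')$.
\end{enumerate}
\end{theorem}

For the pure bundling test, regard functions of $q$ as random variables. Let $(\bar x,\bar d)$ be the unique pair for which $\bar xT_{\bar d}$ has mean $\mu(\gb)$ and variance $\sigma(\gb)^2$. For $b\ne\gb$, let
\begin{equation}\label{eq:Y}
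Y_b=\bar x\Big(T_{\bar d}-\frac{\zeta(\bar d)}{\zeta(d)}\,T_d\Big),
\end{equation}
where $d\in(0,\bar d)$ is the unique number for which $\E[Y_b]=\mu(b)$.

\begin{corollary}\label{cor:mv}
Under Assumption \ref{as:mv}, pure bundling is optimal if and only if $\sigma(b)^2\ge\Var(Y_b)$ for every $b\ne\gb$. It is sufficient, but not necessary, that the grand bundle have the lowest coefficient of variation $\sigma/\mu$.
\end{corollary}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof1}

I first show that every ladder guarantees its value. I then build an admissible market in which no mechanism earns more than the value of the best ladder.

\begin{lemma}\label{lem:guarantee}
Take a ladder, write $h_k=h(b_k)$, and choose any $\hat p_k\in[h_{k-1},h_k]$. Post the prices $p_k=\sum_{j\le k}(\hat p_j-h_{j-1})$. In every market that respects the choke prices, profit is at least
\[
\sum_{k=1}^K(\hat p_k-h_{k-1})\Pr(v(b_k)\ge\hat p_k).
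\]
\end{lemma}

\textbf{Proof of Lemma \ref{lem:guarantee}.} Treat buying nothing as tier $0$, and break ties toward higher tiers. No consumer gets more than $u_j=h_j-p_j$ from tier $j$. These bounds are non-decreasing, since $u_j-u_{j-1}=h_j-\hat p_j\ge0$. A consumer with $v(b_k)\ge\hat p_k$ gets at least $\hat p_k-p_k=u_{k-1}$ from tier $k$. She therefore buys tier $k$ or higher, whatever her other values are. The claim follows because profit equals $\sum_k(p_k-p_{k-1})\Pr(\text{tier}\ge k)$ and $p_k-p_{k-1}=\hat p_k-h_{k-1}\ge0$. \textbf{Q.E.D.}

\medskip
The worst-case markets in both theorems are stacks of layers, with each bundle consisting of the layers below some height. The next lemma bounds profit in any such market. It does not require values to be monotone in $q$.

\begin{lemma}\label{lem:layers}
Let $\chi:[0,X]\times(0,1]\to[0,\infty)$ be integrable, with $\chi(\cdot,1)$ integrable and $q\chi(c,q)$ non-decreasing in $q$ for each $c$. Let $x_b\in[0,X]$ for each $b$. If $q$ is uniform and $v(b,q)=\int_0^{x_b}\chi(c,q)\,dc$, then no mechanism earns more than $\int_0^X\chi(c,1)\,dc$.
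\end{lemma}

\textbf{Proof of Lemma \ref{lem:layers}.} Let $R(q)=q\,v(\cdot,q)$ and $\bar R(q)=q\int_0^X\chi(c,q)\,dc$. For $q'<q$, every coordinate of $R(q)-R(q')$ lies between $0$ and $\bar R(q)-\bar R(q')$.

Fix a mechanism. Let $a(q)$, $t(q)$ and $u(q)\ge0$ be the lottery, payment and utility of type $q$, and put $U(q)=qu(q)$. Fix $\lambda\in(0,1)$. Type $\lambda q$ can imitate type $q$, so
\[
U(\lambda q)\ge a(q)\cdot R(\lambda q)-\lambda q\,t(q),\qquad U(q)=a(q)\cdot R(q)-q\,t(q).
\]
Subtracting, and writing $N=\bar R-U$, gives
\[
(1-\lambda)\,q\,t(q)\le N(q)-N(\lambda q).
\]
Utility is Lipschitz in the type and values are integrable, so $N(q)/q$ is integrable. Divide by $q$ and integrate:
\[
(1-\lambda)\int_0^1t(q)\,dq\ \le\ \int_\lambda^1\frac{N(q)}q\,dq\ \le\ \bar R(1)\ln\frac1\lambda .
\]
Divide by $1-\lambda$ and let $\lambda\to1$. \textbf{Q.E.D.}

\medskip
Let $V^*$ be the largest value of a ladder, and let $\bar h=h(\gb)$. The key step spreads $V^*$ over the interval $[0,\bar h]$ so as to cover the profit of every bundle at every cost.

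\begin{lemma}\label{lem:Q}
There is a non-increasing $Q:[0,\bar h]\to[0,1]$ with $\int_0^{\bar h}Q=V^*$ such that
\[
\int_c^{h(b)}Q(c')\,dc'\ \ge\ \pi(b,c)\qquad\text{for all }b\text{ and all }c\in[0,h(b)].
\]
\end{lemma}

\textbf{Proof of Lemma \ref{lem:Q}.} Let $C=\{0\}\cup\{h(b):b\in\B\}$. For $c\in C$, let $\Pi(c)$ be the largest value of a ladder whose choke prices are at most $c$, where the empty ladder has value $0$. Then $\Pi$ is non-decreasing, $\Pi(0)=0$ and $\Pi(\bar h)=V^*$. Also $\Pi(c)\le c$, because $\pi(b,c')\le h(b)-c'$.

If $c\in C$ and $c<h(b)$, then $b$ can be appended to a ladder that attains $\Pi(c)$. Since $\pi(b,\cdot)$ is non-increasing,
\begin{equation}\label{eq:bellman}
\Pi(c)+\pi(b,c)\le\Pi(h(b)).
\end{equation}

Let $\hat\Pi$ be the least concave function on $[0,\bar h]$ that lies above $\Pi$ on $C$. It is piecewise linear, and its kinks and endpoints are points of $C$ at which $\hat\Pi=\Pi$. Its first slope is at most $1$ and its last slope is at least $0$. Let $Q$ be its slope. It remains to show that
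\[
\hat\Pi(c)+\pi(b,c)\le\hat\Pi(h(b))\qquad\text{for }c\in[0,h(b)].
\]
The function $\pi(b,\cdot)$ is a maximum of affine functions. The left side is therefore convex between consecutive kinks of $\hat\Pi$, and it suffices to check $c=0$, the kinks below $h(b)$, and $c=h(b)$. In the first two cases the inequality follows from \eqref{eq:bellman} and $\Pi\le\hat\Pi$. In the last case $\pi(b,h(b))=0$. \textbf{Q.E.D.}

\begin{lemma}\label{lem:admissible}
With $Q$ from Lemma \ref{lem:Q} and $q$ uniform, the market
\begin{equation}\label{eq:market}
v(b,q)=\int_0^{h(b)}\min\Big\{1,\frac{Q(c)}q\Big\}\,dc
\end{equation}
is admissible.
\end{lemma}

\textbf{Proof of Lemma \ref{lem:admissible}.} Clearly $v(b,q)\le h(b)$. Fix $b$ and a price $p$ with $q=D(b,p)>0$. Since $Q$ is non-increasing, there is a $c\in[0,h(b)]$ such that $Q\ge q$ on $[0,c)$ and $Q\le q$ on $(c,h(b)]$. Then
\[
q\,v(b,q)=qc+\int_c^{h(b)}Q\ \ge\ qc+\pi(b,c)\ \ge\ qc+(p-c)q=qp .
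\]
So $v(b,q)\ge p$. As $v(b,\cdot)$ is non-increasing, a mass of at least $q$ consumers values $b$ at $p$ or more. \textbf{Q.E.D.}

\medskip
\textbf{Proof of the theorem.} Apply Lemma \ref{lem:guarantee} to a highest-value ladder with $\hat p_k=p^*(b_k,h_{k-1})$. The resulting prices guarantee $V^*$. In the admissible market \eqref{eq:market}, the layers satisfy $q\chi(c,q)=\min\{q,Q(c)\}$. By Lemma \ref{lem:layers}, no mechanism earns more than $\int_0^{\bar h}Q=V^*$ there. Hence $V=V^*$, the prices are optimal, and \eqref{eq:market} is a worst-case market. The properties in part 2 hold for each layer, and so for the integral from $h(b)$ to $h(b')$. \textbf{Q.E.D.}

\medskip
\textbf{Proof of Corollary \ref{cor:pb}.} By the theorem with $\B=\{\gb\}$, the best guarantee from pure bundling is $\pi(\gb,0)$. The Lipschitz convex function $\pi(b,\cdot)$ has subgradient $-D^*(b,c)$ at $c$ and vanishes at $h(b)$. Hence $\pi(b,c)=\int_c^{h(b)}D^*(b,c')\,dc'$, and the left side of \eqref{eq:pbgeneral} equals
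\[
\Big[\sum_{k}\pi(b_k,h(b_{k-1}))+\pi(\gb,h(b_K))\Big]-\pi(\gb,0).
\]
The bracket is the value of the ladder itself if $h(b_K)=\bar h$, and of the ladder with $\gb$ appended otherwise. Its maximum over ladders is therefore $V$. This proves the first claim.

Condition \eqref{eq:pb} is \eqref{eq:pbgeneral} for one-tier ladders, so it is necessary. Under the additional hypothesis, the integral of $D^*(b,\cdot)-D^*(\gb,\cdot)$ over $[c,h(b)]$ is at most the larger of $0$ and its integral over $[0,h(b)]$. So \eqref{eq:pb} makes every term of \eqref{eq:pbgeneral} non-positive. \textbf{Q.E.D.}

\section{Proof of Theorem \ref{thm:mv}}\label{sec:proof2}

The plan is the same. Every lottery ladder guarantees its value $G$, and the first-order conditions for maximizing $G$ produce a layered market in which nothing earns more.

I begin with some identities. For $w>0$, write $d=d(w)$ and $\ell=\ell(w)=-d\ln d/(1-d)$, and put $\ell(0)=0$. Differentiating $\zeta(d)=1/w$ gives $w^2d'=d/(1-d)$. Multiplying by $1/w=\zeta(d)$ gives $wd'=\ell-d$. In particular, $d$ is increasing and $\ell>d$. It follows that
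\begin{equation}\label{eq:identities}
(wd)'=\ell,\qquad \kappa'=d-\ell\ln d,\qquad w\kappa'-\kappa=\ell,\qquad
\Big(\tfrac12w^2(1-d)^2\Big)'=w-\kappa .
\end{equation}
Since $d\to0$ as $w\to0$, the function $\kappa$ is continuously differentiable on $[0,\infty)$, with $\kappa(0)=\kappa'(0)=0$. For $w>0$, both $\kappa(w)$ and $\kappa(w)/w$ are positive and increasing.

\begin{lemma}\label{lem:mvguarantee}
For any $(\gamma,x)$, the lottery ladder defines a mechanism in which every type $v$ pays at least
\begin{equation}\label{eq:pointwise}
\sum_b\gamma_b\Big(v(b)x_b-\frac{v(b)^2}2\Big)-\int_0^\infty\kappa(W(c))\,dc .
\end{equation}
In particular, it guarantees at least $G(\gamma,x)$.
\end{lemma}

\textbf{Proof of Lemma \ref{lem:mvguarantee}.} If nothing is offered, \eqref{eq:pointwise} is non-positive and there is nothing to prove. Otherwise there are four steps.

\textit{Step 1: the options are lotteries.} The function $\theta_k$ rises from $0$ at $r=1$ to $w_k\zeta(d_k)=1$ at $r=1/d_k$. It is thus a distribution function, with density $g_k(r)/r$ where
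\[
g_k(r)=w_k(1-d_kr)^+ .
\]
Since $w_k>w_{k+1}$, we have $d_k>d_{k+1}$, so $g_k/g_{k+1}$ is non-increasing on $[1,1/d_{k+1})$. The two densities therefore cross once, and $\theta_k\ge\theta_{k+1}$. With $\theta_{K+1}=0$, it follows that $a(r)=\sum_k(\theta_k-\theta_{k+1})L_k$ is a lottery. Option $r=1$ gives nothing and costs nothing. Letting each type choose its largest optimal $r$ defines a mechanism.

\textit{Step 2: the consumer's choice.} By construction, $L_k\cdot x=c_{k-1}+w_k/\Gamma_k$ and $L_{k-1}\cdot x=c_{k-1}+w_k/\Gamma_{k-1}$. Hence $(L_k-L_{k-1})\cdot x=\delta_kw_k$. Fix a type $v$ and put
\[
z_k=(L_k-L_{k-1})\cdot(x-v).
\]
The price can be written as
\begin{equation}\label{eq:price}
t(r)=J-\frac12\sum_k\delta_kg_k(r)^2,\qquad J=\frac12\sum_k\delta_kw_k^2(1-d_k)^2 .
\end{equation}
The derivative of the consumer's utility $a(r)\cdot v-t(r)$ is
\[
\sum_k\frac{g_k}r\,(\delta_kw_k-z_k)-\sum_k\delta_kg_kw_kd_k=\frac1r\sum_kg_k(\delta_kg_k-z_k).
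\]
This is non-positive at her chosen $r$, including at $r=1/d_K$, where every $g_k$ is zero. Since $g_kz_k\le\frac12\delta_kg_k^2+\frac12z_k^2/\delta_k$, her choice satisfies
\begin{equation}\label{eq:choice}
\sum_k\delta_kg_k^2\ \le\ \sum_k z_k^2/\delta_k .
\end{equation}

\textit{Step 3: the upgrades are orthogonal.} On vectors indexed by the bundles with $\gamma_b>0$, use the inner product $\langle a,a'\rangle=\sum_ba(b)a'(b)/\gamma_b$. For $0\le j\le k$ we have $\langle L_j,L_k\rangle=1/\Gamma_j$. So the upgrades $L_k-L_{k-1}$ are orthogonal, with squared norms $\delta_k$. The number $z_k$ is the inner product of the $k$-th upgrade with the vector $(\gamma_b(x_b-v(b)))_b$. Bessel's inequality gives
\[
\sum_kz_k^2/\delta_k\ \le\ \sum_b\gamma_b(x_b-v(b))^2 .
\]
By \eqref{eq:price} and \eqref{eq:choice}, the consumer pays at least $J-\frac12\sum_b\gamma_b(x_b-v(b))^2$.

\textit{Step 4: the constant.} Let $\Phi(w)=\frac12w^2(1-d(w))^2$ and $w_{K+1}=0$. On $[c_{k-1},c_k]$, the function $W$ falls from $w_k$ to $w_{k+1}$ with slope $-\Gamma_k$. By \eqref{eq:identities},
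\[
\int_0^\infty\big[W-\kappa(W)\big]dc=\sum_k\frac{\Phi(w_k)-\Phi(w_{k+1})}{\Gamma_k}=\sum_k\delta_k\Phi(w_k)=J .
\]
Since $\int_0^\infty W\,dc=\frac12\sum_b\gamma_bx_b^2$, the bound from Step 3 equals \eqref{eq:pointwise}. Taking expectations in an admissible market gives the guarantee. \textbf{Q.E.D.}

\begin{lemma}\label{lem:exists}
The function $G$ attains its maximum.
\end{lemma}

\textbf{Proof of Lemma \ref{lem:exists}.} Since $G(0,0)=0$, there is a maximizing sequence along which $G\ge0$. The type $v=\mu$ never pays more than $\mu(\gb)$, so \eqref{eq:pointwise} gives
\[
G(\gamma,x)+\tfrac12\sum_b\gamma_b\sigma(b)^2\le\mu(\gb).
\]
Hence $\gamma$ is bounded along the sequence. Pass to a subsequence on which each $x_b$ is either bounded or tends to infinity. Let $I$ be the set of bundles of the second kind, and suppose it is non-empty.

Let $\Lambda=\max_{b\in I}\gamma_bx_b$ and $m=\min_{b\in I}x_b$. Then $W\ge\Lambda/2$ on $[0,m/2]$. So, for a constant $A$,
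\[
0\le G\le A(1+\Lambda)-\tfrac m2\,\kappa(\Lambda/2).
\]
Because $m\to\infty$ and $\kappa(w)/w$ is positive and increasing, this forces $\Lambda\to0$. Now set $\gamma_b=x_b=0$ for $b\in I$. This lowers the sum in $G$ by at most $\Lambda\sum_b\mu(b)$ and does not raise the integral. There is thus a bounded maximizing sequence, and $G$ is continuous. \textbf{Q.E.D.}

\medskip
Next come the layers. For $w\ge0$, define
\[
\chi_w(q)=\begin{cases}1,&q\le d(w),\\ \ell(w)/q,&q>d(w).\end{cases}
\]
Since $\ell\ge d$, the function $q\chi_w(q)$ is non-decreasing. Given $(\gamma,x)$, let $X$ be the largest $x_b$ with $\gamma_b>0$, or $0$ if $\gamma=0$. For $\xi\ge0$, put
\[
y_\xi(q)=\int_0^\xi\chi_{W(c)}(q)\,dc,\qquad M(\xi)=\E[y_\xi],\qquad S(\xi)=\E[y_\xi^2].
\]

\begin{lemma}\label{lem:moments}
We have
\[
M(\xi)=\int_0^\xi\kappa'(W(c))\,dc,\qquad S(\xi)=2\int_0^\xi c\,\kappa'(W(c))\,dc .
\]
Both $M$ and $S/M^2$ are strictly increasing on $(0,X]$. Both $M$ and $S$ are constant on $[X,\infty)$.
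\end{lemma}

\textbf{Proof of Lemma \ref{lem:moments}.} First, $\E[\chi_w]=d-\ell\ln d=\kappa'(w)$, which gives the formula for $M$. Now let $0\le w'\le w$ with $w>0$, and write $d=d(w)$ and $\ell=\ell(w)$. The function $\chi_w-1$ vanishes outside $(d,1]$, and on that interval $\chi_{w'}(q)=\ell(w')/q$. Therefore
\[
\E[(\chi_w-1)\chi_{w'}]=\ell(w')\int_d^1\Big(\frac\ell q-1\Big)\frac{dq}q=\ell(w')\Big[\ell\,\frac{1-d}d+\ln d\Big]=0 .
\]
So $\E[\chi_w\chi_{w'}]=\kappa'(w')$. Since $W$ is non-increasing, Fubini's theorem gives the formula for $S$.

The same identity gives $\kappa'(w)-\kappa'(w')=\E[(\chi_w-\chi_{w'})^2]>0$ for $w'<w$. Thus $\kappa'(W(c))$ is positive and strictly decreasing on $[0,X)$, and zero afterwards. This proves the claims about $M$ and $S$. On $(0,X)$, the derivative of $S/M^2$ has the sign of
\[
\xi M(\xi)-S(\xi)=\int_0^\xi(\xi-2c)\,\kappa'(W(c))\,dc>0 .\qquad\textbf{Q.E.D.}
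\]

\textbf{Proof of the theorem.} Let $(\gamma,x)$ maximize $G$. Differentiating under the integral and using Lemma \ref{lem:moments} gives
\begin{equation}\label{eq:foc}
\frac{\partial G}{\partial x_b}=\gamma_b\big[\mu(b)-M(x_b)\big],\qquad
\frac{\partial G}{\partial\gamma_b}=x_b\big[\mu(b)-M(x_b)\big]+\frac{S(x_b)-s(b)}2 ,
\end{equation}
with one-sided derivatives on the boundary.

Suppose $\gamma_b>0$. Then $x_b>0$, since the first derivative is positive at $x_b=0$. So both derivatives vanish, which gives $M(x_b)=\mu(b)$ and $S(x_b)=s(b)$.

Suppose $\gamma_b=0$. Then $G$, $W$ and the lottery ladder do not depend on $x_b$. The derivative with respect to $\gamma_b$ must therefore be non-positive for \emph{every} $x_b\ge0$. Letting $x_b\to\infty$ shows that $M(X)\ge\mu(b)$. We may thus reset $x_b$ to the point of $(0,X]$ at which $M(x_b)=\mu(b)$. At that point the same derivative gives $S(x_b)\le s(b)$.

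It follows that the market $v(b,q)=y_{x_b}(q)$ is admissible. By Lemma \ref{lem:layers} and \eqref{eq:identities}, no mechanism earns more in it than
\[
\int_0^X\ell(W)\,dc=\int_0^\infty\big[W\kappa'(W)-\kappa(W)\big]dc .
\]
The first-order conditions imply $\sum_b\gamma_b\,\partial G/\partial\gamma_b=0$. By \eqref{eq:G}, this says that
\[
\sum_b\gamma_b\Big(\mu(b)x_b-\frac{s(b)}2\Big)=\int_0^\infty W\kappa'(W)\,dc .
\]
So the upper bound equals $G(\gamma,x)$, which the lottery ladder guarantees by Lemma \ref{lem:mvguarantee}. Hence $V=\max G$, the ladder is optimal, and the market is a worst case.

Finally, $\mu(b)=M(x_b)$ for every $b$, and $1+\sigma(b)^2/\mu(b)^2=S(x_b)/M(x_b)^2$ when $\gamma_b>0$. The rankings in part 1 now follow from Lemma \ref{lem:moments}. The ordering in part 2 follows because $y_\xi\ge0$ is non-decreasing in $\xi$. A bundle with $x_b=X$ has the highest mean, so it is $\gb$. \textbf{Q.E.D.}

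\medskip
\textbf{Proof of Corollary \ref{cor:mv}.} Let $(\bar\gamma,\bar x)$ maximize $G$ in the problem with $\B=\{\gb\}$, so that $W(c)=\bar\gamma(\bar x-c)^+$. Put $\bar d=d(\bar\gamma\bar x)$. By \eqref{eq:identities}, $\chi_w(q)$ is the derivative in $w$ of the continuous function $wT_{d(w)}(q)$, except possibly at one point. For $\xi\in[0,\bar x]$, it follows that
\[
y_\xi=\bar xT_{\bar d}-(\bar x-\xi)T_d,\qquad d=d(\bar\gamma(\bar x-\xi)).
\]
By the proof of the theorem, $y_{\bar x}=\bar xT_{\bar d}$ has mean $\mu(\gb)$ and variance $\sigma(\gb)^2$. Only one pair has this property, because $\E[T_d^2]/\psi(d)^2=(2-d)/(d(1-\ln d)^2)$ is strictly decreasing. For $\xi<\bar x$, we have $(\bar x-\xi)/\bar x=\zeta(\bar d)/\zeta(d)$. So $Y_b$ in \eqref{eq:Y} is well defined, and it is the variable $y_\xi$ with mean $\mu(b)$.

If pure bundling is optimal, then $(\bar\gamma,\bar x)$, with zero weight on all other bundles, maximizes $G$ in the full problem. The case $\gamma_b=0$ above then gives $\Var(Y_b)\le\sigma(b)^2$. Conversely, these inequalities make the market with $v(b)=Y_b$ and $v(\gb)=y_{\bar x}$ admissible. By Lemma \ref{lem:layers}, no mechanism earns more in it than the value of the one-bundle problem. The last claim holds because, by Lemma \ref{lem:moments}, $Y_b$ has a strictly lower coefficient of variation than $y_{\bar x}$. \textbf{Q.E.D.}

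\section{Discussion}\label{sec:disc}

\subsection{Discussion of the Assumptions}\label{sec:assumptions}

\textbf{Demand bounds.} Assumption \ref{as:demand} fits a firm that has tested bundles one at a time and relies on conservative estimates. Finitely many test prices give a step function $D(b,\cdot)$. The assumption is one-sided, and this matters. A firm that knows each demand curve exactly still obtains the guarantee of Theorem \ref{thm:main}, but it may be able to do better.

\textbf{Choke prices.} Choke prices are the firm's only protection against trading down. If they are all equal, every ladder has one tier. The solution is not fragile to rare violations. If a fraction $\epsilon$ of consumers exceed some choke price, the proof of Lemma \ref{lem:guarantee} shows that the guarantee falls by at most $\epsilon p_K$.

\textbf{Free disposal.} The model does not require larger bundles to be worth more. But if $h$ (respectively $\mu$) is monotone in set inclusion, the worst-case market of Theorem \ref{thm:main} (respectively Theorem \ref{thm:mv}) has non-negative values and free disposal. Imposing these properties then leaves $V$ unchanged, and the same mechanisms remain optimal. The worst-case markets need not be additive, so the results do not cover a firm that knows values to be additive.

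\textbf{Other notes.} Production costs can be handled by measuring values and payments net of cost, provided the net data satisfy the assumptions. Unlike \citet{ghili}, I do not let consumers combine several menu options. This is immaterial when the ladder of Theorem \ref{thm:main} is nested.

\subsection{Interpretation of the Results and Relation to Literature}

Part 2 of Theorem \ref{thm:main} gives a foundation for one-dimensional models of bundling. Suppose choke prices are monotone in set inclusion. The worst-case market then has weakly monotone values and incremental values, and concave revenue curves for all bundles and upgrades. A firm that was assured of all these properties could guarantee no more than a firm that allows every multi-dimensional market.

The sales-volume test does change. Take linear demand bounds, $D(b,p)=\alpha_b(1-p/h(b))^+$ with $\alpha_b\in(0,1]$. The single-crossing hypothesis of Corollary \ref{cor:pb} holds, and \eqref{eq:pb} becomes
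\[
D^*(b,0)\ \le\ \Big(2-\frac{h(b)}{h(\gb)}\Big)D^*(\gb,0)\qquad\text{for every }b.
\]
For a bundle with the same choke price as the grand bundle, this is Ghili's comparison. A less valuable bundle must outsell the grand bundle by a margin, which pays for the risk of cannibalization.

Corollary \ref{cor:mv} has the same form. It turns the view of \citet{schmalensee}, that bundling pays by reducing dispersion, into an exact test, again with a margin. For example, $\bar d=1/2$ corresponds to a coefficient of variation of about $0.22$ for the grand bundle. Taking $d=1/4$ in \eqref{eq:Y} shows that a bundle with about $79\%$ of the grand bundle's mean upsets pure bundling only if its own coefficient is below about $0.18$.

\textbf{Example.} The optimal ladder need not be nested. Let $n=2$, and suppose one price has been tested for each bundle:
\begin{center}
\begin{tabular}{cccc}
Bundle & Choke price & Test price & Demand at least\\ \hline
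$\{1\}$ & 5 & 4 & 0.9\\
$\{2\}$ & 15 & 13 & 0.3\\
$\{1,2\}$ & 50 & 40 & 0.1
\end{tabular}
\end{center}
Pure bundling guarantees $4$. The two nested menus with two tiers guarantee at best $7.1$ and $6.4$. The full ladder, at prices $4$, $12$ and $37$, guarantees
\[
0.9\times4+0.3\times(13-5)+0.1\times(40-15)=8.5 ,
\]
and no mechanism guarantees more.

\subsection{Coarser Information and Non-linear Pricing}

Theorem \ref{thm:main} also solves problems in which the lower demand curves are themselves uncertain. Write $V(D)$ for the largest ladder value under the profile $D=(D(b,\cdot))_b$.

\begin{proposition}\label{prop:convex}
Fix choke prices as in Assumption \ref{as:demand}. For each $b$, let $\mathcal D_b$ be a non-empty convex set of demand curves that vanish above $h(b)$. Call a market admissible if it satisfies Assumption \ref{as:demand} for some $D\in\prod_b\mathcal D_b$. Then $V=\inf_DV(D)$, and a randomization over ladders with posted prices is optimal.
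\end{proposition}

One case has a closed form. For a single product sold in several quantities, \citet{ghili} builds the optimal tariff greedily: the first tier is the best-selling batch, the next adds the best-selling upgrade, and so on. He observes that this recursion can fail for bundles. It is exactly right for a firm that knows only means and choke prices.

For a single product with mean $\mu$ and choke price $h$, the worst-case inverse demand is $hT_d$, with sales volume $d=\psi^{-1}(\mu/h)$. Accordingly, define the sales volume of an upgrade from $b'$ to $b$ by
\[
D^\circ(b\,|\,b')=\psi^{-1}\Big(\frac{\mu(b)-\mu(b')}{h(b)-h(b')}\Big),\qquad\mu(\emptyset)=0 .
\]

\begin{proposition}\label{prop:greedy}
Let $0<\mu(b)<h(b)\le h(\gb)<\infty$ for all $b$, and $\mu(b)<\mu(\gb)$ for $b\ne\gb$. Call a market admissible if $0\le v(b)\le h(b)$ and $\E[v(b)]\ge\mu(b)$ for every $b$. Starting from $b_0=\emptyset$, let $b_k$ maximize $D^\circ(b\,|\,b_{k-1})$ among bundles with a higher mean and a higher choke price than $b_{k-1}$, breaking ties toward higher choke prices. The recursion ends at $b_K=\gb$, and
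\[
V=\sum_{k=1}^K\big[h(b_k)-h(b_{k-1})\big]\,D^\circ(b_k\,|\,b_{k-1}).
\]
Some optimal mechanism sells only $b_1,\dots,b_K$. Pure bundling is optimal if and only if $D^\circ(\gb\,|\,\emptyset)\ge D^\circ(b\,|\,\emptyset)$ for every $b$.
\end{proposition}

With this information, Ghili's sales-volume test holds with no margin, for arbitrary multi-dimensional types. Taking $\B$ to be a chain of quantities gives a max-min non-linear tariff without any single-crossing assumption. The appendix proves both propositions.

\section{Conclusion}\label{sec:conc}

This paper solved the max-min bundling problem with non-additive values and multi-dimensional types under two kinds of stand-alone information. Demand bounds and choke prices lead to a ladder of bundles at posted prices. Means and variance bounds lead to a ladder of lotteries. In both cases a one-dimensional market certifies optimality, and the optimality of pure bundling has an exact test. A natural next step is to add information about upgrades, such as the demand for one bundle among consumers who already own another. Such information links the bundles, and the constructions here do not cover it.

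\appendix
\section{Proofs for Section \ref{sec:disc}}

I use the following case of the minimax theorem of \citet{fan}. Let $\mathcal X$ be a non-empty compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be a non-empty convex set. Suppose $f:\mathcal X\times\mathcal Y\to\R$ is concave and upper semi-continuous in its first argument and convex in its second. Then $\max_{\mathcal X}\inf_{\mathcal Y}f=\inf_{\mathcal Y}\max_{\mathcal X}f$.

\medskip
\textbf{Proof of Proposition \ref{prop:convex}.} For each $D$, the worst-case market of Theorem \ref{thm:main} is admissible. Hence $V\le\inf_DV(D)$.

For the reverse inequality, consider the set of ladders together with numbers $\hat p_k\in[h_{k-1},h_k]$. It is a finite disjoint union of compact boxes. Let $\mathcal X$ be the set of probability measures on it, with the weak topology, and let $\mathcal Y=\prod_b\mathcal D_b$. Define
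\[
f(\nu,D)=\int\sum_k(\hat p_k-h_{k-1})\,D(b_k,\hat p_k)\,d\nu .
\]
This function is affine in each argument. The integrand is bounded and upper semi-continuous, so $f$ is upper semi-continuous in $\nu$. Also $\max_\nu f(\nu,D)=V(D)$. By the minimax theorem, some $\nu$ satisfies $f(\nu,D')\ge\inf_DV(D)$ for every $D'$. Draw a priced ladder from $\nu$ and let the consumer choose from it. Averaging over the draw gives a mechanism, which guarantees $\inf_DV(D)$ by Lemma \ref{lem:guarantee}. \textbf{Q.E.D.}

\medskip
\textbf{Proof of Proposition \ref{prop:greedy}.} The function $\psi$ is an increasing, strictly concave bijection of $[0,1]$. The recursion therefore traces the vertices of the least concave majorant $\hat\mu$ of the points $(h(b),\mu(b))$, including the origin. By the assumptions, the last vertex belongs to $\gb$, and the slopes of $\hat\mu$ lie in $(0,1)$ and strictly decrease. Write $h_k=h(b_k)$ and $d_k=D^\circ(b_k\,|\,b_{k-1})$, so that $1>d_1>\dots>d_K>0$. Let $Q^\circ=d_k$ on $(h_{k-1},h_k]$. The claimed value is $\int_0^{h_K}Q^\circ$.

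\textit{Upper bound.} In the market \eqref{eq:market} built from $Q^\circ$, bundle $b$ has mean
\[
\int_0^{h(b)}\psi(Q^\circ)=\hat\mu(h(b))\ge\mu(b).
\]
This market is admissible, and Lemma \ref{lem:layers} gives $V\le\int_0^{h_K}Q^\circ$.

\textit{Lower bound.} Restrict the firm to $b_1,\dots,b_K$. Let $\mathcal D_b$ be the convex set of demand curves that vanish above $h(b)$ and have integral at least $\mu(b)$. In every admissible market, the demand curve of $b$ lies in $\mathcal D_b$. By Proposition \ref{prop:convex}, it suffices to show that $V(D)\ge\int_0^{h_K}Q^\circ$ for every profile $D$ of such curves.

Take $Q$ from Lemma \ref{lem:Q} for $D$. By Lemma \ref{lem:admissible}, the market \eqref{eq:market} has demand above $D$, so
\[
E_k=\int_0^{h_k}\psi(Q)-\mu(b_k)\ge0,\qquad E_0=0 .
\]
Let $\lambda_k=1/\psi'(d_k)=-1/\ln d_k$, which is positive and decreasing in $k$, and let $\lambda_{K+1}=0$. Concavity gives $Q-d_k\ge\lambda_k[\psi(Q)-\psi(d_k)]$. Integrating over $(h_{k-1},h_k]$ and summing,
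\[
V(D)-\int_0^{h_K}Q^\circ\ \ge\ \sum_k\lambda_k(E_k-E_{k-1})=\sum_k(\lambda_k-\lambda_{k+1})E_k\ \ge\ 0 .
\]

\textit{Pure bundling.} By the formula just proved with $\B=\{\gb\}$, the best guarantee from pure bundling is $h_K\psi^{-1}(\mu(\gb)/h_K)$. Since $\psi^{-1}$ is strictly convex and the slopes of $\hat\mu$ are distinct, Jensen's inequality shows that this equals $V$ if and only if $K=1$. That happens exactly when $\gb$ maximizes $D^\circ(b\,|\,\emptyset)$. \textbf{Q.E.D.}

\end{document}
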